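# Moment Matching Across Steps: Linear Diffusion Samplers with $r$ Posterior Moments Have Optimal Order $2r-1$

Claude

*Autonomous unpublished manuscript*

## Abstract

On smooth data, a $K$-step diffusion sampler has weak error $O(K^{-1})$ with the exact posterior mean and $O(K^{-2})$ with the exact mean and covariance. Backour et al. use this gap to explain guidance. We determine how far these rates can be improved by *linear samplers*: memoryless samplers whose steps rescale the posterior's cumulants and add isotropic noise, on a schedule fixed before the data. First, for data with bounded log-density derivatives of order two and higher, $r$ exact posterior moments give error $O(K^{-(2r-1)})$ against smooth test functions. In particular, an explicit cycle of three Gaussian steps raises covariance-aware sampling from order two to order three without extra evaluations. Second, in dimension at least $r+3$, no linear sampler with $r$ moments has a better worst-case rate, up to logarithmic factors. This holds for arbitrary step sizes, backward steps and injected noise. Third, in the idealized model of guidance, where each denoiser averages a fixed number (at least two) of fresh posterior samples, no number of denoisers and no fixed schedule of weights exceeds order three in dimension at least five.

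## 1. Introduction

A DDIM step [2] moves a noisy input toward a prediction of the clean sample. Backour et al. [1] compare three predictions. The posterior mean gives error $O(K^{-1})$ after $K$ steps, a Gaussian with the posterior's mean and covariance gives $O(K^{-2})$, and a posterior sample gives no error. They then model a trained denoiser as an average of posterior samples. Guidance, which extrapolates between two denoisers, becomes a way to produce the posterior's first two moments.

This suggests that each moment buys one order of accuracy. It also leaves open whether more denoisers, or better schedules of weights, could buy arbitrarily many orders. We settle both questions for a class of samplers that contains their mean, covariance and guided samplers.

Each moment after the first buys *two* orders. The reason is that only the law of the output matters. A sampler can misreport its highest available moment on purpose, in a pattern whose side effects imitate the moments it cannot see.

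For example, let $\ell_s$ be the log-density of the data at noise variance $s$. The posterior mean and covariance determine $\nabla\ell_s$ and $\nabla^2\ell_s$. Take a uniform grid in $s$ with spacing $\delta$, and cycle through

$$
\begin{aligned}
x&\leftarrow x+2\delta\,\nabla\ell_s(x)+\mathcal N\big(0,\ 3\delta I+\tfrac23\delta^2\nabla^2\ell_s(x)\big),\\
x&\leftarrow x+\delta\,\nabla\ell_s(x)+\mathcal N\big(0,\ \delta I+\tfrac{23}3\delta^2\nabla^2\ell_s(x)\big),\\
x&\leftarrow x+\delta\,\nabla\ell_s(x)+\mathcal N\big(0,\ \delta I-\tfrac73\delta^2\nabla^2\ell_s(x)\big),
\end{aligned}\tag{1}
$$

lowering $s$ by $\delta$ after each line. None of these steps has the correct covariance, yet the error on smooth data is $O(K^{-3})$.

The gain is limited because misreporting has a quadratic cost. We show that the *sum of squares* of the mismatches is controlled by the output error, so no schedule can cancel it.

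Under the smoothness and dimension assumptions stated below, we prove three things:

- **Matching $r$ moments at every forward step gives order at most $r$** (Theorem 1).
- **Matching them across steps gives order $2r-1$** (Theorem 2).
- **No linear sampler with $r$ moments has higher order, and idealized guidance has order at most three** (Theorem 3).

## 2. Related Work

**Sampling with posterior moments.** Schioppa and Salimans [3] add covariance-shaped noise to DDIM. Akhtar et al. [4] prove that the posterior covariance lowers the path-space KL divergence of DDPM from $\Omega(1/K)$ to $O(1/K^2)$. Backour et al. [1] prove the corresponding upper bounds for the output law of DDIM. These analyses match moments one step at a time. A lower bound on path space does not bound the output error, because errors from different steps can cancel.

**Samplers outside the linear class.** Methods that combine several evaluations in one update can converge much faster, using the mean alone [5, 6]. Xun and Price [7] prove query lower bounds for general algorithms in terms of the dimension. Our results concern the dependence on $K$ within a restricted class, optimized over all schedules. Obzherin and Khrulkov [8] cancel density-level errors of deterministic Euler steps by modifying the velocity field.

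**Order conditions and order barriers.** Theorem 3 is in the spirit of the order barriers for splitting methods [9, 10, 11], but it allows a different, non-periodic schedule for every $K$. Our graph expansion is a variant of the exotic aromatic series of Laurent and Vilmart [12], which they use to study accuracy for an invariant measure. We also use the standard weak-error expansion of Talay and Tubaro [13], and a reachability argument from switched linear systems [14].

## 3. Background

**Forward process.** Let $p$ be the data density on $\mathbb R^d$, let $p_s=p*\mathcal N(0,sI)$, and let $\ell_s=\log p_s$. By Tweedie's formulas, the posterior of the clean sample given $x$ at level $s$ has cumulants

$$
D^\star=x+s\nabla\ell_s,\qquad \Sigma=sI+s^2\nabla^2\ell_s,\qquad s^n\nabla^n\ell_s\quad(n\ge3).
$$

Knowing $r$ posterior moments is therefore the same as knowing $\nabla\ell_s(x),\dots,\nabla^r\ell_s(x)$.

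**Data and error.** Fix $N\ge2$ and $B>0$. Let $\mathcal P$ be the set of smooth positive densities with $|\nabla^n\ell_s|\le B$ for $2\le n\le N$ and $0\le s\le1$. Any finite Gaussian mixture with a common nondegenerate covariance belongs to $\mathcal P$ for some $B$. A sampler starts from $x_0\sim p_1$, and its worst-case error is

$$
\mathrm{Err}=\sup_{p\in\mathcal P}\ \sup_{\|f\|_{C^N}\le1}\big|\mathbb E f(x_K)-\mathbb E_pf\big|.
$$

Here $\|f\|_{C^N}$ is the largest supremum norm of a partial derivative of order at most $N$.

**Linear samplers.** A linear step has a level $s\in[0,1]$, a noise variance $v\ge0$ and real multipliers $P_1,P_2,\dots$. We write $H=P_1$. Its increment from $x$ has the nominal characteristic function

$$
\psi(x,\omega)=\exp\Big(-\frac v2|\omega|^2+\sum_{n\ge1}\frac{P_n}{n!}(i\omega\cdot\nabla)^n\ell_s(x)\Big).\tag{2}
$$

It is an *$r$-moment step* if $P_n=0$ for $n>r$.

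No distribution has a polynomial cumulant generating function of degree above two [15]. We therefore require only that the true characteristic function be within $C_0K^{-2r-1}$ of $\psi$, for all $p\in\mathcal P$, all $x$ and all $|\omega|\le1$. Here $C_0$ is any fixed constant.

A *linear $r$-moment sampler* is a Markov chain of $K$ such steps. Its parameters are deterministic. They may depend arbitrarily on $K$ and on the step index $k$, but not on $p$ or $x$.

DDIM, DDPM with a preset isotropic variance, unadjusted Langevin correctors and re-noising are all 1-moment steps. The covariance sampler of [1] is

$$
x\leftarrow x+h\,(D^\star+\Sigma^{1/2}\xi-x),\qquad \xi\sim\mathcal N(0,I).
$$

It is a 2-moment step with $H=hs$, $P_2=H^2$ and $v=H^2/s$.

**Guided steps.** In the idealized model of [1], a denoiser $D_i$ is an average of $m_i$ posterior samples. The samples are independent across denoisers and are redrawn at every step. We take each $m_i\ge2$ constant in $x$, and allow any finite number of denoisers. A *guided step* is

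$$
x\leftarrow x+a_0(D^\star-x)+\sum_{i\ge1}a_i(D_i-x)+b\,\Sigma^{1/2}\xi+b'\xi',
$$

with arbitrary real coefficients and independent standard Gaussians $\xi,\xi'$.

Set $\alpha_i=sa_i/m_i$. This is a linear step with

$$
H=s\sum_{i\ge0}a_i,\qquad P_2=s^2b^2+\sum_i m_i\alpha_i^2,\qquad P_n=\sum_i m_i\alpha_i^n\quad(n\ge3),
$$

and $v=P_2/s+b'^2$. Since $\alpha_i^2\le P_2/2$,

$$
|P_n|\le2^{1-n/2}|P_2|^{n/2}\quad(n\ge3),\qquad P_4\ge0.\tag{3}
$$

The variance matching of [1] is the condition $P_2=H^2$.

Constants $c,C$ may depend on $r,d,N,B,C_0$, but never on $K$ or on the schedule. All bounds are for sufficiently large $K$.

## 4. Revisiting Moment Matching

Moving toward a true posterior sample gives $P_n=H^n$ for all $n$. The natural way to use $r$ moments is to impose this for $n\le r$. No choice of forward steps then gives more than order $r$.

**Theorem 1.** *Let $d\ge r+3$. Suppose every step of a linear $r$-moment sampler has $H\ge0$ and $P_n=H^n$ for $n\le r$. Then*

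$$
\mathrm{Err}\ge K^{-r}(\log K)^{-C}.
$$

*The bound with $r=2$ also holds for guided steps with $H\ge0$ and $P_2=H^2$.*

Thus the exponents proved in [1] cannot be raised for their samplers in this error measure, on any decreasing grid.

## 5. Matching Moments Across Steps

We measure the mismatch of a step by its *defects* $u_j$, defined by

$$
M(z)=1+\sum_{n\ge1}\frac{P_n}{n!}z^n,\qquad e^{-Hz}M(z)=1+u(z),\qquad u(z)=\sum_{j\ge2}u_jz^j.
$$

All defects vanish for a step toward a posterior sample. Changing $P_r$ by $r!\,U$ changes $u(z)$ by $Uz^re^{-Hz}$ when $r\ge2$. This reaches every defect of order $r$ and above, in proportions that depend on $H$. Steps with different $H$ and $v$ can therefore cancel each other's missing moments. The cancellation is a linear problem until $U^2$ appears, at order $2r$.

**Theorem 2.** *For every $r\ge1$ there is an $N_0(r)$ such that the following holds. For all $d$, $B$ and $N\ge N_0(r)$, and a suitable $C_0$, some linear $r$-moment sampler with at most $K$ steps has*

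$$
\mathrm{Err}\le CK^{-(2r-1)}.
$$

*Its noise levels strictly decrease, and each step uses only the first $r$ posterior moments at the current point. For $r=2$ and $K$ divisible by three, the sampler (1) with $\delta=1/K$ attains this bound.*

As in [1], the same bound follows for Gaussian-kernel MMD, whose unit ball is bounded in $C^N$.

## 6. What No Schedule Can Do

**Theorem 3.** *Let $d\ge r+3$. Every linear $r$-moment sampler satisfies*

$$
\mathrm{Err}\ge K^{-(2r-1)}(\log K)^{-C}.
$$

*If $d\ge5$, every sampler made of guided steps and 2-moment steps, on a fixed schedule, satisfies*

$$
\mathrm{Err}\ge K^{-3}(\log K)^{-C}.
$$

We assume no bound on the coefficients, no sign for $H$, and no ordering of the levels.

The proof expands the output in derivatives of $\log p$. Accuracy on $\mathcal P$ forces the coefficients of this expansion to be small. We then evaluate the expansion on *harmonic* functions $p$. These are not probability densities, but noising leaves them unchanged, which removes the noise levels from the problem. Suitable combinations of coefficients then isolate $\sum_k u_{j,k}$ and $\sum_k u_{j,k}^2$, up to terms we can control. The second sum forces the steps to match their $r$ moments closely. The first then exposes a missing moment of even order, whose contributions cannot cancel.

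## 7. Conclusion

For linear samplers on smooth data in dimension at least $r+3$, the optimal worst-case order with $r$ posterior moments is $2r-1$. A covariance is worth two extra orders, and linear combinations of idealized denoisers are worth no more than that.

**Limitations and future work.** The upper and lower bounds differ by logarithmic factors. The upper bound assumes exact moments, and we do not track how its constant depends on $r$ or $d$. The lower bounds do not cover memory, nonlinear updates, or schedules fitted to the data. Their hard distributions are wide, so we do not claim them for MMD at a fixed bandwidth. We have not tested (1) on trained networks.

# Appendix

## A. Proofs

Section A.1 expands a step, and A.2 proves Theorem 2. Sections A.3–A.6 prove Theorems 1 and 3.

### A.1 The graph expansion

**Graphs.** A *graph* is a finite multigraph without isolated vertices, with loops allowed. Its *degree* is its number of edges. We obtain the function $\Gamma[\ell]$ by placing a derivative tensor of $\ell$ at each vertex and contracting along the edges. For example, a single edge gives $|\nabla\ell|^2$ and a single loop gives $\Delta\ell$.

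We work with formal series, in which $v$ and $s$ have weight one and $P_n$ has weight $n$. Put $\partial_\theta=\theta\cdot\nabla$. For $F=\sum_nF_n(x)\cdot\theta^{\otimes n}$, write

$$
[\![F]\!]=\sum_n(-\nabla)^{\otimes n}\cdot F_n.
$$

By (2), a step acts on densities as

$$
Tq=e^{v\Delta/2}\,[\![\,q\,\exp\big((M(\partial_\theta)-1)\ell_s\big)\,]\!].\tag{4}
$$

The product rule and the equation $\partial_s\ell_s=\frac12(\Delta\ell_s+|\nabla\ell_s|^2)$ show that the formal output from level $s_0$ is

$$
T_K\cdots T_1p_{s_0}=p\,\Big(1+\sum_\Gamma c_\Gamma\,\Gamma[\ell_0]\Big).\tag{5}
$$

Each $c_\Gamma$ is a polynomial in the parameters, homogeneous of weight $\deg\Gamma$ and independent of the dimension.

**Centering a step.** The operator $e^{H\partial_\theta}$ is a translation, so it respects products and exponentials. Also $[\![\partial_\theta F]\!]=-\Delta[\![F]\!]$. Pulling $e^{H\partial_\theta}$ out of the bracket in (4) gives

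$$
T(p_sF)=e^{(v-2H)\Delta/2}\,\Big[\!\!\Big[\,p_s\,\big(e^{-H\partial_\theta}F\big)\exp\Big(\sum_{j\ge2}u_j\,\partial_\theta^j\ell_s\Big)\Big]\!\!\Big].\tag{6}
$$

Write $\phi_j=[\![p_s\,\partial_\theta^j\ell_s]\!]/p_s$. This is a fixed combination of graphs of degree $j$.

**Defects of an $r$-moment step.** Here $M$ is the degree-$r$ truncation of $e^{Hz}(1+u(z))$. For $j>r$ it follows that

$$
u_j=\gamma_jH^j+\sum_{a=2}^r\gamma_{j,a}\,u_aH^{j-a},\qquad \gamma_j=\frac{(-1)^{j-r}}{j\,r!\,(j-r-1)!}\ne0,\tag{7}
$$

with constants $\gamma_{j,a}$. The value of $\gamma_j$ comes from the fact that $e^{-z}\sum_{n\le r}z^n/n!$ has derivative $-e^{-z}z^r/r!$.

### A.2 Attaining order $2r-1$

**A block that is exact below degree $2r$.** For $r=1$, the single step $H=v=1$ is exact below degree two, by (6).

Let $r\ge2$. Use steps with $0<v<2H$ and

$$
P_n=H^n\quad(n<r),\qquad P_r=H^r+r!\,U.
$$

After a step at level $s$, move to level $s'=s+v-2H<s$. The defects are

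$$
u(z)=Uz^re^{-Hz}+\sum_{j>r}\gamma_jH^jz^j.
$$

Write the current density as $p_s(1+F[\ell_s])$. Here $F$ lies in the finite-dimensional span of graphs of degrees $r,\dots,2r-1$, and we discard higher degrees. Define linear maps $S_H$ and $E_t$ on this space by

$$
S_HF=[\![p_s\,e^{-H\partial_\theta}F]\!]/p_s,\qquad e^{t\Delta/2}\big(p_sF[\ell_s]\big)=p_{s+t}\,(E_tF)[\ell_{s+t}].
$$

Both are polynomial in their parameter. Each is the identity plus a degree-raising map, so both are invertible.

In (6), terms with two defects, or with a defect and $F$, have degree at least $2r$. A step therefore maps $F$ to $GF+a+Ub$, where

$$
G=E_{v-2H}S_H,\qquad a=E_{v-2H}\sum_{j>r}\gamma_jH^j\phi_j,\qquad b=E_{v-2H}\sum_{i\ge0}\frac{(-H)^i}{i!}\phi_{r+i}.
$$

Let $\mathcal W$ be the smallest subspace that contains every $b$ and is invariant under every $G$, over the open set $0<v<2H$. By polynomial dependence, both properties extend to all real $(H,v)$. Setting $v=2H$ and comparing powers of $H$ shows that $\phi_r,\dots,\phi_{2r-1}\in\mathcal W$. Setting $H=0$ shows that $\mathcal W$ is invariant under every $E_t$. Hence every $a$ lies in $\mathcal W$.

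For a block of $n$ steps, define

$$
\mathcal R=\operatorname{span}\{G_n\cdots G_{k+1}b_k:1\le k\le n\}\subseteq\mathcal W.
$$

These spaces together span $\mathcal W$. Choose a nonempty block that maximizes $\dim\mathcal R$, and put $\bar G=G_n\cdots G_1$. Prepending a block with space $\mathcal R'$ produces $\mathcal R+\bar G\mathcal R'$. Maximality gives $\bar G\mathcal R'\subseteq\mathcal R$ for every $\mathcal R'$, so $\bar G\mathcal W\subseteq\mathcal R$. Since $\bar G$ is invertible, $\mathcal R=\mathcal W$.

We can therefore choose $U_1,\dots,U_n$ so that

$$
\sum_kG_n\cdots G_{k+1}(a_k+U_kb_k)=0.
$$

This block is exact below degree $2r$.

**The explicit block.** For $r=2$, expand $S_H$ and $E_t$ to first order. Exactness below degree four follows if the four sums

$$
\sum_ku_{2,k},\qquad \sum_ku_{3,k},\qquad \sum_ku_{2,k}\sum_{l>k}H_l,\qquad \sum_ku_{2,k}\sum_{l\ge k}(2H_l-v_l)
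$$

vanish. For (1), with $\delta=1$, we have

$$
2u_2=P_2-H^2=\tfrac{10}3(-1,2,-1),\qquad 6u_3=2H^3-3HP_2=(12,-21,9).
$$

The two inner sums are $(2,1,0)$ and $(3,2,1)$. All four conditions hold.

**Realizing the steps.** Replace $(v,P_j)$ by $(\delta v,\delta^jP_j)$ and repeat the block $\lfloor K/n\rfloor$ times. Choose $\delta=\Theta(1/K)$ so that the level falls from one to zero. Each step is

$$
x\leftarrow x+\delta H\nabla\ell_s(x)+\sqrt\delta\,Z.
$$

We require $Z$ to have mean zero, covariance $vI+\delta P_2\nabla^2\ell_s(x)$, and $j$-th cumulant $\delta^{j/2}P_j\nabla^j\ell_s(x)$ for $3\le j\le4r+1$.

These moments differ from those of $\mathcal N(0,vI)$ by $O(\delta)$, and their $x$-derivatives are $O(\delta)$. Take the product Gauss–Hermite rule for $\mathcal N(0,vI)$ with $4r+2$ nodes per axis. Its weights are positive, and it is exact through order $4r+1$. No nonzero polynomial of that order vanishes on its nodes. Any change in the moments is therefore realized by a change in the weights that depends linearly on it.

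For small $\delta$ this gives a law for $Z$ on fixed nodes, with positive weights whose $x$-derivatives are $O(\delta)$. Taylor expansion in $\sqrt\delta\,\omega$ shows that the step is within $O(\delta^{2r+1})$ of (2), as required. For $r\le2$ we may instead take $Z$ Gaussian, since its covariance is uniformly positive for small $\delta$.

In either case, let $Q$ be the transition operator of the step. The chain and product rules give

$$
\|Qf\|_{C^{4r}}\le(1+C\delta)\|f\|_{C^{4r}}.\tag{8}
$$

**Error of a single block.** Let $w=1+|\nabla\ell_s|$. It is Lipschitz, and the equation for $\partial_s\ell_s$ shows that it changes by a bounded factor as $s$ varies. Its moments under $p_s$ are bounded, because

$$
\mathbb E_{p_s}e^{\theta\cdot\nabla\ell_s}\le e^{B|\theta|^2/2}\int p_s(x+\theta)\,dx=e^{B|\theta|^2/2}.
$$

Suppose the derivatives of $f$ through order $2j\le4r$ are bounded by a power of $w$. Taylor's formula gives

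$$
Qf=\sum_{i<j}\delta^i\mathcal D_if+O(\delta^jw^C).
$$

Here $\mathcal D_i$ is the adjoint of the weight-$i$ part of (4) at fixed $s$. It has order at most $2i$, and its coefficients are polynomials in derivatives of $\ell_s$. In particular, $\mathcal D_if$ has enough derivatives to be expanded again to order $\delta^{j-i}$.

Apply this successively through one block, and Taylor-expand the coefficients in the noise level. Then integrate by parts against $p_s$. This is justified because all integrands are bounded by $Cp_sw^C$. The terms below $\delta^{2r}$ are those of the formal calculation, so they agree with the Taylor expansion of $\mathbb E_{p_{s'}}f$, where $s'$ is the block's final level. Since $\partial_s^j\mathbb E_{p_s}f=\mathbb E_{p_s}(\Delta/2)^jf$, we obtain

$$
\big|\mathbb E_{p_s}Q_1\cdots Q_nf-\mathbb E_{p_{s'}}f\big|\le C\delta^{2r}\|f\|_{C^{4r}}.
$$

The number of derivatives of $\ell_s$ used depends only on $r$, which fixes $N_0(r)$.

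**Accumulating the error.** Telescope over the blocks. By (8), the test functions propagated backward from $f$ stay bounded in $C^{4r}$. The total error is $O(K\delta^{2r})=O(K^{1-2r})$. This proves Theorem 2. ∎

### A.3 Small error forces small coefficients

**Normalization.** Fix any sampler from Theorem 1 or 3, taking $r=2$ in the guided case. Put

$$
\tau=\max\Big\{1,\ \sum_kv_k,\ \max_{n\le r}\Big(\sum_k|P_{n,k}|\Big)^{1/n}\Big\}.
$$

Rescale $x$ by $\tau^{-1/2}$. This divides $s$ and $v$ by $\tau$, and $P_n$ by $\tau^n$. The initial level becomes $s_0=1/\tau$, and

$$
s_0\le1,\qquad\sum_kv_k\le1,\qquad\sum_k|P_{n,k}|\le1\quad\text{for all }n.\tag{9}
$$

For guided steps and $n>2$, this uses (3). At least one of these inequalities is an equality, with $n\le r$ if it is the last one. It also follows that $\sum_k|u_{j,k}|\le C$ for each fixed $j$.

We use the rescaled parameters from now on. Undoing the rescaling only decreases frequencies and derivatives, so the data and test functions below remain admissible.

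**Lemma 1.** *Every graph with at most $r+3\le d$ vertices and degree at most $2r+2$ satisfies $|c_\Gamma|\le\eta$, where*

$$
\eta=(\log K)^C\big(\mathrm{Err}+K^{-2r}\big).
$$

*Proof.* We approximate the error on a family of data by a polynomial of logarithmic degree.

**The data.** Fix $n\le r+3$ and put $J=\lceil(2r+1)\log_2K\rceil$. Take amplitudes $\varepsilon_i$ and frequencies $\omega_i\in\mathbb R^n\subseteq\mathbb R^d$ of the form

$$
\varepsilon_i=ct_i,\qquad(\omega_i)_j=ct_{ij}/J,\qquad t\in[-1,1]^{n+n^2},
$$

with $c$ small. Write $y_i=\omega_i\cdot x$, and define

$$
g_s=1+\sum_{i=1}^n2\varepsilon_ie^{-s|\omega_i|^2/2}\cos y_i,\qquad p^R(x)\propto e^{-\sqrt{1+|x|^2/R^2}}\,g_0(x).
$$

Every derivative of the envelope's logarithm is $O(1/R)$, uniformly in $x$. As $R\to\infty$, each derivative of $\log p_s^R$ therefore converges to that of $\log g_s$, uniformly in $x$ and $s\le1$. In particular, $p^R\in\mathcal P$ for large $K$ and $R$.

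For fixed $s>0$, the posterior law of the displacement from $x$ also converges uniformly, together with its moments. So for a fixed sampler we may compute with $\ell_s=\log g_s$, at a cost that vanishes as $R\to\infty$.

If the $\omega_i$ are linearly independent, the Riemann–Lebesgue lemma shows that expectations of trigonometric polynomials in $y$ under $p_s^R$ converge to their averages against $g_s$ on the torus.

**Polynomial approximation.** Use the Banach algebra of series

$$
F=\sum_{\alpha,\nu}F_{\alpha,\nu}\,t^\alpha e^{i\nu\cdot y},\qquad\|F\|=\sum_{\alpha,\nu}2^{|\alpha|}|F_{\alpha,\nu}|.
$$

Let $\omega_\nu=\sum_i\nu_i\omega_i$, with $|\nu|_1\le2J$. For small $c$, both $\omega_\nu\cdot\omega_\nu$ and $\omega_\nu\cdot\omega_i$ have norm at most one. Decreasing $c$ if necessary, we have

$$
\|g_s(x+i\zeta\omega_\nu)-1\|\le\tfrac12\qquad(\zeta\in\mathbb C,\ |\zeta|\le2).
$$

The logarithm then has norm at most one. Cauchy's estimate gives $\|(i\omega_\nu\cdot\nabla)^j\ell_s/j!\|\le2^{-j}$, and so

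$$
\|\psi_k(\cdot,\omega_\nu)\|\le\exp\Big(\frac{v_k}2+\sum_j2^{-j}|P_{j,k}|\Big).
$$

By (9), the product of these bounds over $k$ is at most $e^{3/2}$. For a guided step we have $|\alpha_i|\le1$, so the series in (2) converges to the true limiting characteristic function.

Start with $f_K=e^{-i(y_1+\dots+y_n)}$. Obtain $f_{k-1}$ by multiplying each Fourier mode $\nu$ of $f_k$ by $\psi_k(\cdot,\omega_\nu)$, and then discarding all terms of degree above $J$ in $t$. Each unit change of $\nu$ carries a factor $\varepsilon_i$. Thus $|\nu|_1\le J+n\le2J$ throughout, and $\|f_k\|\le e^{3/2}$.

On the unit cube, each truncation costs at most $C2^{-J}$. Each replacement of a true step by $\psi_k$ costs at most $CK^{-2r-1}$. True steps are contractions in the supremum norm, so these errors add.

Let $\Pi(t)$ be the torus average of $f_0g_{s_0}-f_Kg_0$, truncated at degree $J$. We have shown that

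$$
|\Pi(t)|\le C(\mathrm{Err}+K^{-2r})
$$

for independent frequencies. By continuity, this holds on the whole cube. Markov's polynomial inequality, $\|\partial_i\Pi\|_\infty\le J^2\|\Pi\|_\infty$, bounds every coefficient of bounded degree by $J^C(\mathrm{Err}+K^{-2r})$. Returning from $t$ to $(\varepsilon,\omega)$ costs another factor $J^C$.

**Reading off the graphs.** These coefficients agree with those of (5). The coefficient of $\varepsilon_1\cdots\varepsilon_n$ is a series in the Gram entries $\rho_{ij}=-\omega_i\cdot\omega_j$, which range over an open set of symmetric matrices.

Graphs with more than $n$ vertices do not contribute to it. A graph with exactly $n$ vertices contributes $c_\Gamma$ times

$$
\Gamma(\rho)=\sum_{\text{labelings by }1,\dots,n}\ \prod_{\text{edges }ij}\rho_{ij}.\tag{10}
$$

Distinct graphs have disjoint sets of monomials. Induction on $n$ completes the proof. ∎

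### A.4 Harmonic functions and sums of defects

**Removing the loops.** Identity (5) is algebraic. We may evaluate it on any nonvanishing germ $p$ with $\Delta p=0$, real or complex, in any dimension. Then $p_s=p$ and $\Delta\ell=-|\nabla\ell|^2$.

Differentiating the last identity removes a loop. It preserves degree and connectedness, and adds a vertex. So every graph reduces to a combination of loopless graphs.

Loopless graphs are linearly independent on harmonic germs. To see this, take $p=1+\sum_i\varepsilon_ie^{\theta_i\cdot x}$ with $\theta_i\cdot\theta_i=0$, and apply (10) to the graphs with the fewest vertices. The off-diagonal entries $\theta_i\cdot\theta_j$ can be arbitrary complex numbers.

The reduction is therefore unique. Lemma 1 holds, up to a constant, for the reduced coefficients.

**Two operators.** Put

$$
\mathcal A=\Delta/2,\qquad\mathcal N=\nabla\ell\cdot\nabla,\qquad\mathcal L=\mathcal A+\mathcal N.
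$$

Then $\Delta(pF)/2=p\,\mathcal LF$. On loopless graphs, the product rule gives:

- $\mathcal N$ sums over all ways to attach a leaf.
- $\mathcal L$ sums over all ways to add an edge between two distinct vertices, and subtracts all *splits*. A split partitions the edges at one vertex into two unordered nonempty sets, and replaces that vertex by two adjacent vertices.

On a product $pF$ we have $2\nabla_{\rm total}\cdot\nabla_F=\Delta_{\rm total}+\Delta_F-\Delta_p$. Since $\Delta p=0$, this gives

$$
[\![p\,e^{\beta\partial_\theta}F]\!]=p\,e^{-\beta\mathcal L}e^{-\beta\mathcal A}F.
$$

By (6), a step without defects acts on $F$ as $e^{(v-H)\mathcal L}e^{H\mathcal A}$. We also obtain

$$
\phi_j=(-1)^j\sum_{i=0}^j\binom ji\mathcal L^i\mathcal A^{j-i}\ell,\qquad\mathcal L\ell=-\mathcal A\ell=\mathsf e/2,\tag{11}
$$

where $\mathsf e$ is the single edge. Expanding (6) in the defects gives

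$$
\sum_\Gamma c_\Gamma\Gamma=\sum_k\sum_{j\ge2}u_{j,k}W_k\phi_j+\mathrm{Rem}.\tag{12}
$$

Each $W_k$ is a series in $\mathcal L$ and $\mathcal A$ with constant term one. The remainder collects all terms with at least two defects. Its coefficients are sums, over ordered tuples of steps, of monomials in $v,H,u_j$. By (9), its coefficients of degree $m$ are at most

$$
C\Big(\sum_k\sum_{j\le m}|u_{j,k}|\Big)^2.\tag{13}
$$

The remainder vanishes below degree four. In degree four it is exactly

$$
\frac12\Big(\sum_ku_{2,k}^2\Big)\mathcal B+\frac12\Big(\sum_ku_{2,k}\Big)^2\mathcal C,\tag{14}
$$

where

$$
\mathcal C=\frac{[\![p\,\phi_2\,\partial_\theta^2\ell]\!]}p,\qquad\mathcal B=\frac{[\![p\,(\partial_\theta^2\ell)^2]\!]}p-\mathcal C.
$$

To separate the defects from the operators $W_k$, we need the following fact.

**Lemma 2.** *Let $X,Y$ be finite combinations of connected loopless graphs of positive degree. If $\mathcal LX+\mathcal NY=0$, then $X=Y=0$.*

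*Proof.* Use the polynomials (10), and let $X_n,Y_n$ be the parts with $n$ vertices. Choose the smallest $n$ with $(X_n,Y_{n-1})\ne0$.

Adding an edge multiplies by $S=\sum_{i<j}\rho_{ij}$. By minimality, splits do not contribute to the part with $n$ vertices. Writing $\rho^{(i)}$ for $\rho$ with vertex $i$ deleted, we get

$$
SX_n+\sum_{i=1}^n\Big(\sum_{j\ne i}\rho_{ij}\Big)Y_{n-1}(\rho^{(i)})=0.
$$

Thus $Y_{n-1}\ne0$ and $n\ge3$. Let $\Psi\ne0$ be $Y_{n-1}$ times the sum of its variables. On the hyperplane $S=0$, the equation becomes $\sum_i\Psi(\rho^{(i)})=0$.

Pick a monomial of $\Psi(\rho^{(n)})$. Its graph is connected and contains a cycle, possibly a double edge. Orient that cycle, and direct every other vertex toward it. This shows that the monomial is divisible by $\prod_{j<n}\rho_{j,a(j)}$, for some $a(j)\notin\{j,n\}$.

Now apply the operator

$$
\prod_{j<n}\Big(\frac{\partial}{\partial\rho_{j,a(j)}}-\frac{\partial}{\partial\rho_{jn}}\Big).
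$$

Every factor is tangent to $S=0$, and the $j$-th factor annihilates $\Psi(\rho^{(j)})$. What remains is a nonzero derivative of $\Psi(\rho^{(n)})$. It cannot vanish on $S=0$, where $\rho^{(n)}$ is unconstrained. This is a contradiction. ∎

**Lemma 3.** *For $2\le m\le r+2$,*

$$
\Big|\sum_ku_{m,k}\Big|\le C\eta+C\,\|\mathrm{Rem}_m\|,
$$

*where $\|\mathrm{Rem}_m\|$ is the largest absolute coefficient of degree $m$ in the remainder.*

*Proof.* By Lemma 2, the map $(X,Y)\mapsto\mathcal LX+\mathcal AY$ is injective. We may therefore define linear functionals on connected graphs, degree by degree, such that

$$
\chi(\mathsf e)=1,\qquad\chi(\mathcal LX+\mathcal AY)=\chi(X)-\chi(Y),\qquad\Lambda(\mathcal LX+\mathcal AY)=\chi(Y).
$$

Set $\Lambda=0$ on disconnected graphs.

By (11) and the binomial theorem, $\chi(\phi_j)=0$ and $\Lambda(\phi_j)=-\frac12$ for $j\ge2$. It follows that $\Lambda$ annihilates any nonempty word in $\mathcal L,\mathcal A$ applied to $\phi_j$.

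Apply $\Lambda$ to the degree-$m$ part of (12). A connected graph of degree $m$ has at most $r+3$ vertices, so Lemma 1 bounds the left side by $C\eta$. ∎

### A.5 Sums of squares

Write $\|u_j\|^2=\sum_ku_{j,k}^2$, and assume $\eta\le1$.

**Lemma 4.** $\|u_2\|^2\le C\eta$.

*Proof.* We exhibit a functional that annihilates the linear part of (12) in degree four, but not $\mathcal B$. Denote graphs by their edge lists, and put

$$
\begin{gathered}
\Gamma_1=(12)^4,\qquad\Gamma_2=(12)^2(13)(23),\qquad\Gamma_3=(12)^2(23)(34),\\
\Gamma_4=(12)(23)^2(34),\qquad\Gamma_5=(12)^2(13)(14).
\end{gathered}
$$

Let $\Theta$ take the values $12,1,1,1,-2$ on these five graphs, and zero on all others. Both tables below omit those other graphs.

**The linear part.** The rules for $\mathcal N$ and $\mathcal L$ give:

| $X$ | $\mathcal NX$ | $\mathcal LX$ | $\Theta(\mathcal LX)$ |
|---|---|---|---|
| $X_1=(12)^3$ | $0$ | $\Gamma_1-6\Gamma_2$ | $6$ |
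| $X_2=(12)^2(23)$ | $\Gamma_3+\Gamma_4+\Gamma_5$ | $\Gamma_2-\Gamma_3$ | $0$ |
| $X_3=(12)(23)(13)$ | $0$ | $3\Gamma_2$ | $3$ |
| $X_4=(12)(23)(34)$ | $0$ | $2\Gamma_3+\Gamma_4$ | $3$ |
| $X_5=(12)(13)(14)$ | $0$ | $3\Gamma_5$ | $-6$ |

In every row, $\Theta(\mathcal NX)=0$. The four words of length two applied to $\mathsf e$ are

$$
\begin{aligned}
\mathcal{NL}\,\mathsf e&=2X_2,&\mathcal{NN}\,\mathsf e&=4X_4+2X_5,\\
\mathcal{LL}\,\mathsf e&=X_1-2X_3,&\mathcal{LN}\,\mathsf e&=4X_2+2X_3-2X_4.
\end{aligned}
$$

The last column of the table shows that $\Theta\circ\mathcal L$ vanishes on all four. So $\Theta$ annihilates every word of length three applied to $\mathsf e$. By (11), it annihilates the linear part of (12).

**The quadratic part.** Subscripts on $\ell$ now denote partial derivatives, and repeated indices are summed. Harmonicity gives $\partial_c(p\ell_{cd})=-p\ell_c\ell_{cd}$. Hence

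$$
p\,\mathcal B=\partial_a\partial_b\big[p\,(\ell_{cd}\ell_{abcd}-2\ell_c\ell_{cd}\ell_{abd})\big].
$$

Taking the divergence in $b$ gives

$$
\begin{aligned}
p^{-1}\partial_b(p\,\ell_{cd}\ell_{abcd})&=V_1-V_2-2V_3-4V_4,\\
p^{-1}\partial_b(p\,\ell_c\ell_{cd}\ell_{abd})&=V_4+V_5-V_6-2V_7,
\end{aligned}
$$

where the vector fields $V_i$ have free index $a$:

| $V$ | $p^{-1}\partial_a(pV)$ | Value of $\Theta$ |
|---|---|---|
| $V_1=\ell_{bcd}\ell_{abcd}$ | $\Gamma_1-6\Gamma_2$ | $6$ |
| $V_2=\ell_b\ell_{cd}\ell_{abcd}$ | $-2\Gamma_3-\Gamma_5$ | $0$ |
| $V_3=\ell_{cd}\ell_{bcd}\ell_{ab}$ | $\Gamma_2-\Gamma_3$ | $0$ |
| $V_4=\ell_{bd}\ell_{cd}\ell_{abc}$ | $2\Gamma_2$ | $2$ |
| $V_5=\ell_c\ell_{bcd}\ell_{abd}$ | $\Gamma_2-\Gamma_4$ | $0$ |
| $V_6=\ell_b\ell_c\ell_{cd}\ell_{abd}$ | $\Gamma_3+\Gamma_4$ | $2$ |
| $V_7=\ell_c\ell_{cd}\ell_{db}\ell_{ab}$ | $\Gamma_3$ | $1$ |

Thus $\Theta(\mathcal B)=(6-8)-2(2-2-2)=2$.

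Apply $\Theta$ to (12), using (14) and Lemma 1. This gives

$$
\|u_2\|^2\le C\eta+C\Big(\sum_ku_{2,k}\Big)^2.
$$

By Lemma 3 with $m=2$, the last term is $O(\eta^2)$. ∎

**Lemma 5.** *For a linear $r$-moment sampler with $r\ge3$, we have $\|u_j\|^2\le C\eta$ for $2\le j\le2r+2$.*

*Proof.* Let $z_1+z_2+z_3=0$. Choose complex vectors with $\theta_i\cdot\theta_i=0$ and $\theta_i\cdot\theta_j=z_l$ whenever $\{i,j,l\}=\{1,2,3\}$. Put $e_i=\varepsilon_ie^{\theta_i\cdot x}$, and work modulo $\varepsilon_i^2$. The function $p=1+e_1+e_2+e_3$ is harmonic, and

$$
\ell=\sum_ie_i-\sum_{i<j}e_ie_j+2e_1e_2e_3.
$$

Under (4), the coefficient of each $e_i$ stays equal to one. The coefficient of $e_ie_j$ is $a(z_l)$, for a one-variable series $a$ that changes from step to step.

On the coefficient of $e_1e_2e_3$, the heat operator acts trivially, and the bracket sets $\theta=-(\theta_1+\theta_2+\theta_3)$. Then $\partial_\theta e_i=z_ie_i$. One step therefore increases this coefficient by

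$$
\sum_la(z_l)\big(M(z_l)-1\big)+\prod_lM(z_l)-\sum_lM(z_l)M(-z_l)+2.
$$

Every term except the product is a sum of one-variable series. Since $\sum_lz_l=0$, the final coefficient has the form

$$
\sum_k\prod_{l=1}^3\big(1+u_k(z_l)\big)+\sum_{l=1}^3F(z_l),\tag{15}
$$

where $u_k(z)=\sum_ju_{j,k}z^j$. Only graphs with at most three vertices contribute to it. By Lemma 1, its Taylor coefficients through degree $2r+2$ are $O(\eta)$.

For $j\ge3$, the polynomials $\sum_lz_l^{2j}$ and $\sum_{l<l'}(z_lz_{l'})^j$ are independent on the plane $\sum_lz_l=0$. Indeed, their values at $(1,-1,0)$ and $(1,1,-2)$ have determinant $4\cdot2^j-4^j$ for even $j$, and $(2^j-2)^2$ for odd $j$.

Apply to the degree-$2j$ part of (15) a functional that annihilates the first polynomial but not the second. This removes $F$ and all terms linear in the defects, and retains $\|u_j\|^2$. Every other term is a product of two or three defects, at least one of which has index below $j$.

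Put $Y=\max_{2\le j\le r+1}\|u_j\|$. Equation (7) with $j=r+1$ gives $|H|^{r+1}\le C\sum_{a\le r+1}|u_a|$. Using (7) again, $\|u_j\|\le CY$ for all $j\le2r+2$. The defects are bounded, so Cauchy–Schwarz gives

$$
\|u_j\|^2\le C\eta+CY\sum_{a=2}^{j-1}\|u_a\|\qquad(3\le j\le r+1).
$$

Suppose $\eta\le\epsilon Y^2$ with $\epsilon\le1$. Lemma 4 and induction give $\|u_j\|\le C\epsilon^{1/2^{j-1}}Y$ for every $j\le r+1$. For a small constant $\epsilon$, this contradicts the definition of $Y$. Hence $Y^2\le C\eta$. ∎

### A.6 The lower bounds

We may assume $\eta\le c/K$ for a small $c$, since otherwise all the claimed bounds hold.

**The steps cannot all be short.** We claim that $\sum_k|H_k|\ge c$. The degree-one part of (5) is

$$
\Big(s_0+\sum_kv_k-2\sum_kH_k\Big)\frac{\Delta p}2.
$$

By Lemma 1, the quantity in parentheses is $O(\eta)$. This proves the claim if $s_0=1$ or $\sum_kv_k=1$.

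Otherwise $\sum_k|P_{n,k}|=1$ for some $n\le r$. We have $|P_n|\le|H|+C\sum_{a=2}^r|u_a|$. Lemmas 4 and 5 then give

$$
1\le\sum_k|H_k|+C\sqrt{K\eta},
$$

which proves the claim. By Hölder's inequality, for each fixed $m\ge1$,

$$
\sum_k|H_k|^m\ge cK^{1-m}.\tag{16}
$$

**Matching at every step.** Under the hypotheses of Theorem 1, $u_2=\dots=u_r=0$, so $\mathrm{Rem}_{r+1}=0$. For $r$-moment steps, $u_{r+1}=\gamma_{r+1}H^{r+1}$. For guided steps, (3) gives

$$
6u_3=P_3-H^3\le-(1-2^{-1/2})H^3.
$$

In both cases, Lemma 3 and (16) give $\eta\ge cK^{-r}$. By the definition of $\eta$, this proves Theorem 1. ∎

**One moment.** Here $u_2=-H^2/2$. Lemma 3 and (16), with $m=2$, give $\eta\ge c/K$.

**Two moments and guidance.** By (14), Lemma 4 and Lemma 3 with $m=2$, we have $\|\mathrm{Rem}_4\|\le C\eta$. Lemma 3 with $m=4$ then gives $|\sum_ku_{4,k}|\le C\eta$.

Both kinds of step satisfy (3). If $u_2=0$, then $P_2=H^2$ and

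$$
24u_4=P_4-4HP_3+3H^4\ge(3-2\sqrt2)H^4.
$$

The tuples $(H,P_2,P_3,P_4)$ that satisfy (3) and $H^4+P_2^2=1$ form a compact set. On this set, $u_4>0$ wherever $u_2=0$. Compactness and homogeneity give, for every step,

$$
u_4+Cu_2^2\ge cH^4.
$$

Summing over the steps and using (16) gives $\eta\ge cK^{-3}$.

**Three or more moments.** Let $m$ be the even number in $\{r+1,r+2\}$. Since $r\ge3$, we have $m\le2r-1$. By (13), Cauchy–Schwarz and Lemma 5, $\|\mathrm{Rem}_m\|\le CK\eta$. Lemma 3 and (7) give

$$
\sum_kH_k^m\le CK\eta+C\sum_{a=2}^r\sum_k|u_{a,k}|\,|H_k|^{m-a}.
$$

Young's inequality bounds each product by $\epsilon H_k^m+C_\epsilon|u_{a,k}|^{m/a}$, and we absorb the first term on the left. The defects are bounded, so $|u_{a,k}|^{m/a}\le C|u_{a,k}|^{m/r}$. Since $m/r\le2$, Hölder's inequality, Lemma 5 and (16) yield

$$
cK^{1-m}\le CK\eta+CK(\eta/K)^{m/(2r)}.
$$

Thus $\eta\ge cK^{-m}$ or $\eta\ge cK^{1-2r}$. As $m\le2r-1$, the second bound holds in either case.

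We have now shown $\eta\ge cK^{1-2r}$ in every case of Theorem 3. Finally, $\eta=(\log K)^C(\mathrm{Err}+K^{-2r})$, and the term $K^{-2r}$ is negligible for large $K$. This proves Theorem 3. ∎
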